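# Learning a Rate of Evolution from the Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete character evolves along a known phylogeny as a Markov chain with an unknown rate, and is observed once, at the leaves. For the symmetric two-state chain, Ho et al. (2020) gave conditions on the tree under which the maximum likelihood estimator (MLE) of the rate is consistent, and left open whether they are necessary. We find the exact condition, for arbitrary trees and for a class of finite chains that contains the generic one. The rate can be learned if and only if the sum of two quantities diverges: the total length of the branches that join nearby leaves, and a sum of squared correlations over pairs of distant leaves. We also show that the MLE is consistent whenever any estimator is. Finally, under only one of the two assumptions of Ho et al., and for every irreducible chain, we improve their error bound on $n$ leaves, which decays more slowly than $n^{-1/20}$, to the optimal $n^{-1/2}$.

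## 1 Introduction

Biologists often estimate a rate of evolution from a single character. This is how the lability of a discrete trait is measured (Pagel 1994), and how conserved sites of a protein are found (Pupko et al. 2002). The character evolved only once, so more data can only come from more species. Their states are dependent, and it is not obvious when adding species helps.

The closest work is by Ho et al. (2020), who study the symmetric two-state chain on a tree with $n$ leaves. They assume that the edges are not too short, and that there are $\Omega(n)$ disjoint leaf-to-leaf paths with lengths in a fixed compact subset of $(0,\infty)$. They bound the error of the MLE by $O(n^{-(2-\alpha)/6}\sqrt{\log n})$, where $\alpha>\log 2/\log(3/2)$, and leave the necessity of their conditions open. Disjoint paths go back to the contrasts of Felsenstein (1985). Mossel and Roch (2013) used them to separate slow sites from fast ones when edge lengths are bounded above and below. An exact criterion is known for a different target, the root state on trees of bounded height (Fan and Roch 2018). We know of none for the rate.

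Our approach comes from web crawling. Upadhyay et al. (2019, Lemma 2) consider a page that changes at a Poisson rate $\xi$ and is polled after gaps $t_j$, each poll revealing only whether it has changed. They show that learnability is governed by two series, $\sum_{t_j<1}t_j$ and $\sum_{t_j\ge1}e^{-\xi t_j}$. Their proof pools gaps that are too short, or too long, to be useful alone into blocks that each carry a constant amount of evidence.

A path between two leaves plays the role of a gap, and we apply the same split and the same pooling. Three difficulties are new. The paths overlap, so the long paths contribute a sum over all pairs. The blocks are coupled through hidden ancestral states. Finally, we cannot rely on concavity of the log-likelihood.

Section 2 defines the model and the criterion. Section 3 constructs the blocks, and Section 4 bounds the sensitivity of the likelihood to the rate. Section 5 proves the two main theorems, Section 6 applies them to families of trees, and Section 7 concludes. The lemmas are proved in the appendix.

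## 2 Problem Formulation

Let $T$ be a finite tree with root $o$, leaves $L$, non-negative edge lengths, path distance $d$ and total length $|T|$. Every vertex has at most two children. This loses no generality, since higher degrees can be resolved by edges of length zero.

Let $Q$ be a known irreducible rate matrix on a finite set of at least two states, with stationary law $\pi$, and let $P_t=e^{tQ}$. We do not assume reversibility. The root state $X_o$ has any known law that does not depend on the rate. Along an edge of length $t$ the state evolves by $P_{\xi t}$, and the children of a vertex are independent given its state.

The rate $\xi$ is unknown and lies in $\Xi=[\xi_{\min},\xi_{\max}]$, where $0<\xi_{\min}<\xi_{\max}$. We observe $X_L$, whose law is $p_\xi$. The MLE $\hat\xi$ is any maximiser of $p_\xi(X_L)$ over $\Xi$. Along a sequence of trees, which need not be nested, an estimator is *consistent at* $\xi$ if it converges to $\xi$ in $p_\xi$-probability.

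**Regular chains.** Scale $Q$ so that the smallest real part of a non-zero eigenvalue of $-Q$ is $1$. Call the eigenvalues with this real part *slow*. We say that $Q$ is *regular* if:

- **(R1)** the slow eigenvalues have no non-trivial Jordan blocks;
- **(R2)** at every state, some slow right eigenvector is non-zero.

All two-state chains are regular. So are irreducible random walks on finite abelian groups, whose eigenvectors are characters; these include the Jukes–Cantor, Kimura and M$k$ models. So is a generic $Q$, which has simple eigenvalues and eigenvectors without zero entries.

**The criterion.** A set of leaves is *$r$-separated* if its pairwise distances are at least $r$. An *$r$-net* of $V\subseteq L$ is a maximal $r$-separated subset. Join each leaf of $V$ to its nearest net point, breaking ties by a fixed order. The union of the paths ending at $v$ is the *cluster* with centre $v$. Every vertex of this cluster has $v$ as its own nearest net point. Hence the clusters are vertex-disjoint subtrees of radius less than $r$.

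Fix any $1$-net $N$ of $L$, and let $\Lambda$ be the total length of its clusters. For any set $V$ of vertices, define
$$S_V(\xi)=\sum_{\{u,v\}\subseteq V,\ u\neq v}e^{-2\xi d(u,v)},\qquad\text{and put}\qquad W(\xi)=1+\Lambda+S_N(\xi).$$
We will show that $W$ decides whether the rate can be learned.

Positive constants $c,C$ may change from line to line. They depend only on $Q$, $\Xi$ and any parameters shown as subscripts, and never on the tree.

We also use *uniformisation*. Let $\kappa=\max_x|Q(x,x)|$. Evolving by $P_{\xi t}$ amounts to applying the stochastic matrix $R=I+Q/\kappa$ a Poisson$(\kappa\xi t)$ number of times.

## 3 Learning from Short and Long Paths

In this section, we build one test from short paths and one from long paths. We then cut the tree into many blocks, each of which supports one of the two.

### 3.1 Geometry and Correlations

**Lemma 1.**

1. For every vertex $w$ and vertex set $V$, we have $\sum_{u\in V}e^{-2\xi d(w,u)}\le1+\sqrt{2S_V(\xi)}$.
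2. If the subtree spanned by $V\subseteq L$ has length $t$, it contains vertex-disjoint paths between leaves of $V$ of total length at least $t/2$.
3. Let *heavy* be a property of leaf sets that passes to supersets and fails for sets of size at most one. Then there are *cut vertices* $w_1,\dots,w_K$, with $K\ge0$, such that the following hold. Each *block* $B_i$, the set of leaves whose lowest cut ancestor is $w_i$, is heavy. Deleting the cut vertices leaves at most $2K+1$ components, and none of them contains a heavy set of leaves.

The next lemma shows that the sum over pairs controls correlations of all orders.

**Lemma 2.** Assume (R1) and $X_o\sim\pi$. For a vertex set $V$, let $f_\xi$ be the density of $X_V$ with respect to the product measure $\pi^V$, and take norms under $\pi^V$. There is a continuous non-increasing function $\Psi$ on $\Xi$ such that, for all $\xi$ and all $a\le b$ in $\Xi$,
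$$\|f_\xi-1\|_2^2\le\Psi(\xi)\le\exp\!\big(CS_V(\xi)+CS_V(\xi)^{3/2}\big)-1,$$
$$\Big\|\sup_{\zeta\in[a,b]}|f_\zeta-f_a|\Big\|_1\le C\sqrt{\Psi(a)-\Psi(b)}.$$

### 3.2 Tests and Blocks

The state at the top of a block is hidden, so our tests must work for every value of it.

**Lemma 3.** Let $Q$ be any irreducible rate matrix. Suppose that below a vertex $w$ there are vertex-disjoint leaf-to-leaf paths, each of length at most $h$, with total length $\Gamma$. For $a<b$ in $\Xi$ there is an event $A$, determined by the states at their endpoints, such that for every state $x$,
$$\max\{\mathbf P_a(A\mid X_w=x),\ \mathbf P_b(A^c\mid X_w=x)\}\le e^{-c_h\Gamma(b-a)^2}.$$

Say that a set $B$ of leaves below $w$ *distinguishes $\xi$ and $\zeta$ at $w$* if there are a statistic $Z=Z(X_B)\in[0,1]$ and a number $z\in[0,1]$ such that
$$\mathbb E_\xi[Z\mid X_w=x]\ge z+c_0,\qquad \mathbb E_\zeta[Z\mid X_w=x]\le z-c_0\qquad\text{for all }x.\tag{1}$$
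Here $c_0\in(0,1/4]$ depends only on $Q$ and $\Xi$, and is fixed in the proof of the next lemma. Replacing $Z$ by $1-Z$ shows that the definition is symmetric in the two rates.

**Lemma 4.** Let $Q$ be regular and $\varepsilon>0$. There is $r=r(\varepsilon)\ge1$ with the following property. If $V$ is an $r$-separated set of leaves below $w$, and $a,b\in\Xi$ satisfy $S_V(a)\ge4$ and $b\ge a+\varepsilon$, then $V$ distinguishes $a$ and $b$ at $w$.

We can now pool the evidence into blocks.

**Lemma 5.** Let $Q$ be regular, $\varepsilon>0$ and $a\in\Xi$. There are cut vertices $w_1,\dots,w_K$ with
$$W(a)\le C_\varepsilon(K+1)^2$$
such that each block $B_i$ distinguishes at $w_i$ all $\xi,\zeta\in\Xi$ with $|\xi-\zeta|\ge\varepsilon$ and $\min\{\xi,\zeta\}\le a$.

## 4 Sensitivity of the Likelihood to the Rate

The tests compare two rates, whereas the MLE searches a continuum. A Lipschitz bound that grows with the size of the tree is of no use, because $W$ may diverge arbitrarily slowly compared with that size. The next lemma shows that polynomially many intervals in $W$ suffice to cover the likelihood.

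**Lemma 6.** Assume (R1). Let $Y$ be a set of vertices at or below $w$, consisting of leaves and at most $m$ other vertices. Put $k_\xi(y\mid x)=\mathbf P_\xi(X_Y=y\mid X_w=x)$. For each $a\in\Xi$ there is a non-atomic measure $\mu$ on $[a,\xi_{\max}]$, of mass at most $C(W(a)+m)^7$, such that
$$\sum_y\sup_{\xi\in J}k_\xi(y\mid x)\le1+\sqrt{\mu(J)}+\mu(J)\tag{2}$$
for every state $x$ and every closed interval $J\subseteq[a,\xi_{\max}]$.

We use this lemma both for impossibility and for the analysis of the MLE.

## 5 Maximum Likelihood Estimator

In this section, we prove the characterisation and then the rate of convergence. Controlling an estimator by tests and coverings is a classical method (Le Cam 1973). Roch and Sly (2017) used many tests on disjoint subtrees to analyse the likelihood of a tree topology.

**Theorem 1.** Let $Q$ be regular. The following hold on every tree.

**(a)** Every interval $[a,b]\subseteq\Xi$ contains rates $\xi,\zeta$ with $|\xi-\zeta|\ge c(b-a)W(a)^{-7}$ and $\|p_\xi-p_\zeta\|_{\rm TV}\le1/2$.

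**(b)** For $\xi\in\Xi$ and $\varepsilon>0$,
$$\mathbf P_\xi(\hat\xi\ge\xi+\varepsilon)\le C_\varepsilon e^{-c_\varepsilon\sqrt{W(\xi)}},\qquad \mathbf P_\xi(\hat\xi\le\xi-\varepsilon)\le C_\varepsilon e^{-c_\varepsilon\sqrt{W(\xi-\varepsilon)}}.$$

Consequently, for any sequence of trees $T_n$, the following are equivalent:

1. some estimator is consistent at every $\xi\in\Xi$;
2. the MLE is consistent at every $\xi\in\Xi$;
3. $W_n(\xi)\to\infty$ for every $\xi\in[\xi_{\min},\xi_{\max})$.

More precisely, let $\xi_c$ be the supremum of the $\xi\in\Xi$ with $W_n(\xi)\to\infty$, or $\xi_{\min}$ if there are none. The MLE is consistent at every $\xi<\xi_c$. No estimator is consistent throughout an interval of positive length above $\xi_c$.

*Proof.* For (a), apply Lemma 6 with $w=o$ and $Y=L$. Divide $[a,b]$ into any number $j\ge16CW(a)^7$ of equal intervals. One of them, $J=[\xi,\zeta]$, has $\mu(J)\le1/16$. Averaging (2) over the root state gives
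$$\|p_\xi-p_\zeta\|_{\rm TV}=\sum_y\max\{p_\xi(y),p_\zeta(y)\}-1\le\tfrac5{16}.$$
Taking the smallest such $j$ proves (a).

For (b), let $I\subseteq\Xi$ be a closed interval at distance at least $\varepsilon$ from $\xi$. Put $a=\min\{\xi,\max I\}$, and suppose that $W(\min I)\le2W(a)$. We claim that
$$\mathbf P_\xi(\hat\xi\in I)\le C_\varepsilon e^{-c_\varepsilon\sqrt{W(a)}}.\tag{3}$$

Take the cut vertices of Lemma 5. Let $k^i$ be the kernel from $X_{w_i}$ to the states of $B_i$ and of the cut vertices whose lowest strict cut ancestor is $w_i$. Let $k^0$ be the kernel from $X_o$ to the remaining leaves and cut vertices. By the Markov property, the law of all leaves and cut vertices given $X_o$ is the product of these kernels.

Apply Lemma 6 to each kernel on $[\min I,\xi_{\max}]$, and let $\mu$ be the sum of the resulting measures. Its mass is at most
$$C(K+1)(2W(a)+K)^7\le C_\varepsilon(K+1)^{15}.$$
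Fix a constant $\eta\in(0,1]$ with $e^{-c_0^2/2}+e(\sqrt\eta+\eta)\le e^{-c_0^2/4}$. Cover $I$ by at most $C_\varepsilon(K+1)^{15}$ closed subintervals $J$ with $\mu(J)\le\eta$.

Fix one such $J$ and a point $\zeta\in J$. Let $Z_i,z_i$ satisfy (1) for the block $B_i$, and put $\Phi=\sum_{i=1}^K(Z_i-z_i)$. Hoeffding's lemma gives, for every $x$,
$$\mathbb E_\xi\big[e^{-c_0(Z_i-z_i)}\mid X_{w_i}=x\big]\le e^{-c_0^2/2},\qquad \mathbb E_\zeta\big[e^{c_0(Z_i-z_i)}\mid X_{w_i}=x\big]\le e^{-c_0^2/2}.$$
By (2), the non-negative function $\sup_{\theta\in J}k^i_\theta(\cdot\mid x)-k^i_\zeta(\cdot\mid x)$ has sum at most $\sqrt\eta+\eta$. Therefore
$$\sum_y e^{c_0(Z_i(y)-z_i)}\sup_{\theta\in J}k^i_\theta(y\mid x)\le e^{-c_0^2/4}.$$

These bounds are uniform in $x$, so we may sum out the kernels from the bottom of the tree upwards. The kernel $k^0$ contributes a factor of at most $3$. Since $\hat\xi(y)\in J$ implies $p_\xi(y)\le\sup_{\theta\in J}p_\theta(y)$, we obtain
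$$\mathbf P_\xi(\hat\xi\in J)\le\mathbf P_\xi(\Phi<0)+\sum_{y:\Phi(y)\ge0}\sup_{\theta\in J}p_\theta(y)\le e^{-c_0^2K/2}+3e^{-c_0^2K/4}.$$
Summing over $J$ and using $K+1\ge c_\varepsilon\sqrt{W(a)}$ proves (3).

Taking $I=[\xi+\varepsilon,\xi_{\max}]$ gives the first bound in (b). For the second, apply (3) to the non-empty intervals among
$$I_j=\{\zeta\in[\xi_{\min},\xi-\varepsilon]:2^j\le W(\zeta)/W(\xi-\varepsilon)\le2^{j+1}\},\qquad j\ge0,$$
and sum over $j$, using $W\ge1$.

Since $W$ is non-increasing, (b) gives all the assertions of consistency. Conversely, suppose that $W_n(a)$ is bounded along a subsequence, and let $b>a$. The proof of (a) then works with one fixed $j$. Along a further subsequence it returns one fixed pair $\xi\ne\zeta$ in $[a,b]$, and no estimator is consistent at both. ∎

When short paths carry a constant share of the tree, we also get the optimal order of the error. Let $D=\sum_e\min\{t_e,1\}$, where $t_e$ is the length of edge $e$. The proof follows the likelihood-ratio method of Ibragimov and Has'minskii (1981).

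**Theorem 2.** Let $Q$ be any irreducible rate matrix. Then $\|p_\xi-p_\zeta\|_{\rm TV}\le C\sqrt D\,|\xi-\zeta|$ for all $\xi,\zeta\in\Xi$. If $T$ has vertex-disjoint leaf-to-leaf paths, each of length at most $h$, with total length $\Gamma>0$, then for all $\delta>0$,
$$\mathbf P_\xi(|\hat\xi-\xi|\ge\delta)\le C_h\sqrt{D/\Gamma}\;e^{-c_h\Gamma\delta^2}.$$

*Proof.* We first bound the Fisher information $\mathcal I$ of $p_\xi$. Revealing the states of all vertices can only increase it, and it then becomes a sum over edges. An edge of length $t\le1$ contributes at most $\kappa t/\xi$, the information in its Poisson count. An edge of length $t>1$ contributes at most
$$\max_x\sum_y \frac{t^2\,(QP_{\xi t})(x,y)^2}{P_{\xi t}(x,y)}\le C,$$
because the denominators are bounded below and $QP_s$ decays exponentially in $s$. Hence $\mathcal I\le CD$. The first claim follows from $\sum_y|\partial_\xi p_\xi(y)|\le\sqrt{\mathcal I(\xi)}$.

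By Lemma 3 and Cauchy–Schwarz on $A$ and on $A^c$,
$$\rho(\zeta):=\sum_y\sqrt{p_\xi(y)p_\zeta(y)}\le2e^{-c_h\Gamma(\zeta-\xi)^2}.$$
The support of $p_\zeta$ does not depend on $\zeta$, so we may put $G(\zeta)=(p_\zeta/p_\xi)^{3/4}$. Cauchy–Schwarz gives
$$\mathbb E_\xi G(\zeta)\le\sqrt{\rho(\zeta)},\qquad \mathbb E_\xi|G'(\zeta)|\le\sqrt{\rho(\zeta)\,\mathcal I(\zeta)}.$$
If $\hat\xi\ge\xi+\delta$, then $1\le G(\hat\xi)\le G(\xi+\delta)+\int_{\xi+\delta}^{\xi_{\max}}|G'|$. Taking expectations bounds the probability of this event by $C_h(1+\sqrt{D/\Gamma})e^{-c_h\Gamma\delta^2}$. The other side is identical, and $\Gamma\le\max\{1,h\}D$. ∎

## 6 Evaluation on Families of Trees

In this section, we work out what the theorems say in several cases.

**The trees of Ho et al.** On a bifurcating tree with $n$ leaves, $D\le2n$. Their assumption on disjoint paths gives $\Gamma=\Omega(n)$. By Theorem 2, the MLE has error $O_P(n^{-1/2})$, and no estimator has a better order uniformly in $\xi$. Their assumption on short edges is not needed. This covers the cases in which they verify the path assumption: bounded edge lengths, Yule trees and regular coalescent point processes.

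**Bounded height.** Suppose that the heights are bounded and the root has two children. Lemma 1(2) gives $\Gamma\ge|T|/2\ge D/2$. So for every irreducible $Q$, the rate can be learned if and only if $|T_n|\to\infty$. The MLE then attains the optimal order $|T_n|^{-1/2}$. For example, it is consistent on complete binary trees with $n$ leaves and edges of length $n^{-1/2}$, where the path assumption of Ho et al. fails. Thus neither of their assumptions is necessary.

In the next two examples, $Q$ is regular.

**Distant cherries.** Suppose the leaves form sibling pairs at distances $t_j$, placed so far apart that all other pairs contribute $O(1)$ to $S_N$. Then
$$W(\xi)=\sum_{t_j<1}t_j+\sum_{t_j\ge1}e^{-2\xi t_j}+O(1).$$
This has the form of the crawling criterion, with a doubled exponent.

**Deep trees.** The complete binary tree with $2^k$ leaves and edges of length $k$ has $\Lambda=0$ and $S_N(\xi)=2^{k-2}\sum_{j=1}^k(2e^{-4\xi k})^j$. Its threshold is $(\ln2)/4$. The star with $n$ edges of length $\ln n$ has $S_N(\xi)=\binom n2n^{-4\xi}$, so its threshold is $1/2$. Summing over a matching of the leaves would give only $1/4$, so overlapping paths matter.

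**The role of (R2).** Suppose that (R1) holds but all slow eigenvectors vanish at a state $x$. Then $|P_t(x,y)-\pi(y)|\le Ce^{-\beta t}$ for some $\beta>1$. Take the star with $n$ edges of length $(\ln n)/(2\xi_{\max})$ and $X_o\sim\pi$. Here $W_n(\xi)\to\infty$ for all $\xi<\xi_{\max}$.

Now let $\xi>\xi_{\max}/\beta$. Given $X_o=x$, the leaves are independent, each with $\chi^2$-divergence $o(1/n)$ from $\pi$. So, on an event of probability $\pi(x)$, their law is within $o(1)$ of $\pi^L$ for all such $\xi$, and no estimator is consistent. Thus, given (R1), the criterion holds for all trees exactly when (R2) does.

## 7 Conclusion

We have characterised the trees on which the rate of a regular chain can be learned from one character, and shown that maximum likelihood succeeds on all of them.

Two questions remain. The exponents in Theorem 1 are not optimised, and we obtain the optimal order of the error only when $\Gamma$ is comparable to $D$. For chains that are not regular, we have an exact criterion only on trees of bounded height.

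## A Proof of Lemma 1

(1) Call the sum $s$. The triangle inequality gives $s^2\le s+2S_V(\xi)$, which implies the claim.

(2) Any set $A$ of leaves of even size can be paired by edge-disjoint paths. Indeed, take a pairing that minimises the total number of edges. If two paths shared an edge, re-pairing their ends on each side of it would lower this number. Since degrees are at most three, the paths are also vertex-disjoint.

An edge with an odd number of points of $A$ on each side must be used. If $A$ is a uniformly random even subset of $V$, each edge of the spanned subtree has this property with probability $1/2$. So some $A$ gives total length at least $t/2$.

(3) While the set of remaining leaves is heavy, choose a lowest vertex whose remaining descendant leaves form a heavy set. Declare it a cut vertex and remove those leaves. They form its block, since no later cut vertex lies below it.

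Each deleted vertex adds at most two components. The top of a component is either the root or a child of a cut vertex. In the first case its leaves are not heavy by the stopping rule. In the second they are not heavy by the choice of a lowest vertex. ∎

## B Proof of Lemma 2

The case $|V|\le1$ is trivial. By adding edges of length zero, we may assume that $V$ consists of leaves.

Fix a real orthonormal basis $\psi_0=1,\psi_1,\dots$ of $L^2(\pi)$. A function $\phi$ of $x_V$ has coefficients $\hat\phi(\alpha)$ in the product basis, and we write $A(\alpha)=\{u:\alpha_u\ne0\}$. The General Hypercontractivity Theorem (O'Donnell 2014, Chapter 10) gives
$$\|\phi\|_4^2\le\sum_\alpha\big(3/\sqrt{\pi_{\min}}\big)^{|A(\alpha)|}\,\hat\phi(\alpha)^2.\tag{4}$$

**Coefficients.** For $A=A(\alpha)$ we have $\hat f_\xi(\alpha)=\mathbb E_\xi\prod_{u\in A}\psi_{\alpha_u}(X_u)$. This vanishes if $|A|=1$. For $|A|\ge2$, take the subtree spanned by $A$ and suppress the vertices with one child, which leaves $2|A|-2$ edges.

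Put $g_t(x,y)=P_t(x,y)/\pi(y)-1$. This function has $\pi$-mean zero in each variable, and (R1) gives $|g_t|,|\partial_tg_t|\le Ce^{-t}$. The states on the reduced tree have density $\prod_e(1+g_{\xi t_e})$ with respect to the product measure.

Expand this product over edge sets $F$. A term contributes nothing to $\hat f_\xi(\alpha)$ if $F$ misses a leaf in $A$, or if an internal vertex has degree one in $F$. So only forests whose degree-one vertices are exactly $A$ contribute. Let $\ell(A)$ be the least length of such a forest.

A forest of length $s$ contributes at most $C^{|A|}e^{-\xi s}$ in absolute value, with $\xi$-derivative at most $C^{|A|}se^{-\xi s}$. There are at most $4^{|A|}$ forests, and $se^{-\xi s}\le(\ell+1/\xi)e^{-\xi\ell}$ for $s\ge\ell$. Writing $\ell_1=\ell(A)+1$, we get
$$|\hat f_\xi(\alpha)|\le C^{|A|}e^{-\xi\ell_1},\qquad|\hat f_a(\alpha)-\hat f_b(\alpha)|\le C^{|A|}\big(e^{-a\ell_1}-e^{-b\ell_1}\big).$$

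For a large constant $C_1$, define
$$\Psi(\xi)=\sum_{A\subseteq V,\ |A|\ge2}C_1^{|A|}e^{-2\xi(\ell(A)+1)}.$$
Then $\|f_\xi-1\|_2^2\le\Psi(\xi)$. Since $(x-y)^2\le x^2-y^2$ for $x\ge y\ge0$, inequality (4) also gives
$$\|f_a-f_b\|_4^2\le\Psi(a)-\Psi(b).\tag{5}$$

**Size of $\Psi$.** Each component of an optimal forest has at least two leaves. Pair them by edge-disjoint paths, as in Appendix A. If one leaf is left over, follow a path from it to the first vertex on one of these paths. This partitions $A$ into pairs and triples whose spanned subtrees have total length at most $\ell(A)$. Hence
$$1+\Psi(\xi)\le\exp\big(C_1^2S_V(\xi)+C_1^3S_3\big),\qquad S_3=\sum_{\{u,v,w\}\subseteq V}e^{-\xi(d(u,v)+d(v,w)+d(w,u))}.$$
Here we used that the length spanned by a triple is half its perimeter. Let $M$ be the symmetric matrix with zero diagonal and off-diagonal entries $e^{-\xi d(u,v)}$. Then
$$6S_3=\operatorname{tr}M^3\le(\operatorname{tr}M^2)^{3/2}=(2S_V(\xi))^{3/2}.$$

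**The supremum.** Put $\Delta=\Psi(a)-\Psi(b)$. At level $j\ge0$, divide $[a,b]$ into $2^j$ intervals on which $\Psi$ drops equally. By (5), the largest increment of $f$ at this level has $L^4$ norm at most $2^{j/4}(2^{-j}\Delta)^{1/2}$. Every division point is reached from $a$ by at most one increment per level. These points are dense because $\Psi$ is strictly decreasing, and $f_\zeta$ is continuous in $\zeta$. Summing over $j$ finishes the proof. ∎

## C Proof of Lemma 3

Constants in this proof may depend on $h$. Order the paths by the number of edges from the root to their top vertex. Let $\mathcal G_j$ be generated by $X_w$, the states on the earlier paths, and the state $x$ at the top of path $j$. By disjointness, none of these vertices lies strictly below that top.

Let path $j$ have ends $u,v$ at distances $s,t$ from its top, and put $\ell_j=s+t$. Given $\mathcal G_j$, the states $X_u,X_v$ are independent, with laws $P_{\xi s}(x,\cdot)$ and $P_{\xi t}(x,\cdot)$. Using the inverse matrices $P_{-t}=e^{-tQ}$, define
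$$Y_j=1-\sum_yP_{-as}(X_u,y)\,P_{-at}(X_v,y).$$
Then
$$\mathbb E_\xi[Y_j\mid\mathcal G_j]=1-\sum_yP_{(\xi-a)s}(x,y)\,P_{(\xi-a)t}(x,y).$$

For $\xi=a$ this is zero, whatever $x$ is. For $\xi=b$, put $\delta=b-a$. The mean is then the probability that two independent chains started at $x$, and run for times $\delta s$ and $\delta t$, end in different states. They do so if the longer run makes exactly one jump and the other makes none. So the mean is at least $c_1\delta\ell_j$.

We have $|Y_j|\le C$ always, and $|Y_j|\le C\ell_j$ when $X_u=X_v$. Also $\mathbf P_\xi(X_u\ne X_v\mid\mathcal G_j)\le C\ell_j$. Thus $\mathbb E_\xi[Y_j^2\mid\mathcal G_j]\le C\ell_j$, and for $|\theta|\le1$,
$$\mathbb E_\xi[e^{\theta Y_j}\mid\mathcal G_j]\le\exp\big(\theta\,\mathbb E_\xi[Y_j\mid\mathcal G_j]+C_2\theta^2\ell_j\big).$$

Let $A=\{\sum_jY_j\ge c_1\delta\Gamma/2\}$. By Markov's inequality, both error probabilities are at most $\exp(-\theta c_1\delta\Gamma/2+C_2\theta^2\Gamma)$ for $\theta\in[0,1]$. Take $\theta=c_1\delta/(4C_2)$, enlarging $C_2$ if necessary so that $\theta\le1$. ∎

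## D Proof of Lemma 4

By Lemma 1(1), deleting one point from a set with pair sum at least $4$ leaves a pair sum of at least $1$. Delete a point of $V$ nearest to $w$, and then delete further points until $1\le S_V(a)<4$. The remaining points are at distance at least $r/2$ from $w$. Hence $V^+=V\cup\{w\}$ satisfies
$$S_{V^+}(a)\le8,\qquad S_{V^+}(b)\le8e^{-\varepsilon r}.$$

Apply Lemma 2 to $V^+$ in the subtree rooted at $w$, started from $\pi$. The density of $X_V$ given $X_w=x$ is $f_\xi(x,\cdot)$. Since $\pi(x)\ge\pi_{\min}$,
$$\|f_a(x,\cdot)\|_2\le C,\qquad\|f_b(x,\cdot)-1\|_2\le Ce^{-\varepsilon r/2}.\tag{6}$$

We use a quadratic version of the eigenvector statistics from root reconstruction (Evans et al. 2000; Mossel and Peres 2003). Let $\varphi_i$ be a basis of slow eigenvectors, with $Q\varphi_i=-\lambda_i\varphi_i$. By (R2), we may scale them so that $\sum_i|\varphi_i|^2\ge1$ at every state.

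Fix an order on $V$. For $u<v$ with lowest common ancestor $y$, put $\theta_{iuv}=\exp(-a\lambda_id(y,u)-a\bar\lambda_id(y,v))$. Then $|\theta_{iuv}|=e^{-ad(u,v)}$, and
$$\mathbb E_a\big[\varphi_i(X_u)\overline{\varphi_i(X_v)}\mid X_y\big]=\theta_{iuv}|\varphi_i(X_y)|^2.$$
Therefore the statistic
$$U=\operatorname{Re}\sum_i\sum_{u<v}\overline{\theta_{iuv}}\,\varphi_i(X_u)\overline{\varphi_i(X_v)}$$
satisfies $\mathbb E_a[U\mid X_w=x]\ge S_V(a)\ge1$ for every $x$.

Each $\varphi_i$ has $\pi$-mean zero. So under $\pi^V$, the statistic $U$ has mean zero and degree two, and $\|U\|_2^2\le CS_V(a)\le C$. By (4) and (6),
$$\mathbb E_a[U^2\mid X_w=x]\le\|U\|_4^2\,\|f_a(x,\cdot)\|_2\le C.$$

Let $\tilde U$ be $U$ clipped to $[-M,M]$, so that $|U-\tilde U|\le U^2/M$. For a large constant $M\ge1$, the mean of $\tilde U$ is at least $7/8$ under $\mathbf P_a(\cdot\mid X_w=x)$, and at most $1/8$ under $\pi^V$. By (6), if $r(\varepsilon)$ is large enough, its mean under $\mathbf P_b(\cdot\mid X_w=x)$ is at most $3/8$. Thus $Z=(\tilde U+M)/(2M)$ satisfies (1) with $c_0=1/(8M)$. ∎

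## E Proof of Lemma 5

Take $r$ from Lemma 4. Choose $\gamma=\gamma(\varepsilon)>0$ so that the bound of Lemma 3 is at most $1/4$ when $h=2r$, $\Gamma\ge\gamma$ and $b-a\ge\varepsilon$. Call a leaf set heavy if either:

- it contains the ends of vertex-disjoint paths, each of length at most $2r$, with total length at least $\gamma$; or
- it contains an $r$-separated set $V$ with $S_V(a)\ge4$.

Apply Lemma 1(3). The blocks distinguish the stated rates, by Lemmas 3 and 4 and the monotonicity of $S_V$. It remains to bound $W(a)$.

**Short paths.** By Lemma 1(2), the clusters of $N$ contain vertex-disjoint leaf-to-leaf paths, each shorter than $2$, with total length at least $\Lambda/2$. At most $K$ of them meet a cut vertex. The others have total length less than $\gamma$ in each component. Hence $\Lambda/2\le2K+(2K+1)\gamma$.

**Long paths.** Let $V$ be the part of $N$ in one component, and let $V'$ be an $r$-net of $V$. Since $V$ is not heavy, $S_{V'}(a)<4$. For the same reason, and by Lemma 1(2), the clusters of $V$ around $V'$ have total length less than $2\gamma$.

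Each point of $V\setminus V'$ contributes to these clusters the first half unit of the path to its centre. These segments do not overlap, because $V$ is $1$-separated. So $|V\setminus V'|\le4\gamma$, and Lemma 1(1) gives $S_V(a)\le C_\varepsilon$.

For two different components, some vertex lies on all paths between them. The sum over pairs with one point in each therefore factors into two sums of the form in Lemma 1(1), and is at most $C_\varepsilon$. Hence $S_N(a)\le C_\varepsilon(2K+1)^2$. ∎

## F Proof of Lemma 6

Say that a family of kernels has *cost* at most $M$ if (2) holds for a non-atomic measure of mass at most $M$.

**Step 1: rules for costs.**

(i) Suppose that the left side of (2) is at most $\exp(\sqrt{\nu(J)}+\nu(J))$ for all $J$ and $x$, with $\nu$ non-atomic. Then (2) holds with $\mu=49\nu$. Indeed, if $\nu(J)\le1$, the bound is at most $1+7\sqrt{\nu(J)}$. Otherwise, split $J$ into $\lceil\nu(J)\rceil$ intervals of mass at most $1$ and add their bounds, which gives at most $2e^2\nu(J)$.

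(ii) Suppose that $j$ kernels with measures $\mu_i$ are applied in succession, each to the input or to a state produced earlier. For the joint kernel, the left side of (2) is at most $\prod_i(1+\sqrt{\mu_i(J)}+\mu_i(J))$. By Cauchy–Schwarz, (i) applies with $\nu=j\sum_i\mu_i$. So the joint cost is at most $49j$ times the sum of the costs.

(iii) Taking a function of the output does not increase the cost. By Jensen's inequality, a mixture whose weights do not depend on $\xi$ has at most the average cost.

**Step 2: arbitrary vertex sets.** We claim that, in any tree with root $w$ and for any vertex set $V$, the kernel from $X_w$ to $X_V$ has cost at most $C(1+S_V(a))^2$.

If $S_{V\cup\{w\}}(a)$ is bounded by a constant, the cost is at most $C$. This follows from Lemma 2 applied to $V\cup\{w\}$, with $\mu=-C\,d\Psi$.

In general, make the points of $V$ leaves by adding edges of length zero. Apply Lemma 1(3), calling $B$ heavy if $S_{B\cap V}(a)\ge1$. The blocks are disjoint, so $K\le S_V(a)$. Let $H$ be the closure of $\{w,w_1,\dots,w_K\}$ under lowest common ancestors, so that $|H|\le2K+1$.

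Split the tree at $H$ into at most $2|H|$ pieces, one for each edge that descends from a vertex of $H$. By closure, each piece contains at most one vertex of $H$ besides its top. Its points of $V$ lie in one component of Lemma 1(3), so their pair sum is less than $1$. By Lemma 1(1), the pair sum stays bounded when its vertices of $H$ are added.

Hence the kernel from the top of a piece to its points of $V\cup H$ has cost at most $C$. Rules (ii) and (iii) prove the claim.

**Step 3: conditioning on the events in the clusters.** Uniformise the edges of the clusters of $N$. Condition on the number of events on each such edge, and let $n$ be the total. Replace a cluster edge with $j\ge1$ events by $j$ consecutive edges carrying the matrix $R$. Replace a cluster edge with no events by an edge carrying the identity. Give all these edges length zero, and let $d'$ and $S'$ denote the new distances and pair sums.

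Let $V$ consist of $w$, the at most $m$ non-leaves of $Y$, the net $N$, and the ends of the $R$-edges. From a leaf below $w$, walk towards its centre until the first point of $V$. This walk uses only identity edges and stays at or below $w$. Thus $X_Y$ is a function of the states at the points of $V$ at or below $w$.

Next we bound $S'_N(a)$. Let $u\ne v$ be points of $N$. If the path between them meets no third cluster, then $d'(u,v)\ge d(u,v)-2$. Otherwise, let $u'$ and $v'$ be the centres of the first and last other clusters on the path from $u$ to $v$. Then
$$d'(u,v)\ge d(u,u')+d(v,v')-4.$$
Put $\sigma_u=\sum_{z\in N\setminus\{u\}}e^{-2ad(u,z)}$. In both cases,
$$e^{-2ad'(u,v)}\le C\big(e^{-2ad(u,v)}+\sigma_u\sigma_v\big).$$
Since $\sum_u\sigma_u=2S_N(a)$, we get $S'_N(a)\le CW(a)^2$. Lemma 1(1) then gives $S'_V(a)\le C(W(a)+m+n)^2$.

Deleting the $R$-edges splits the subtree rooted at $w$ into at most $n+1$ trees, and Step 2 applies to each. The $R$-edges have cost zero. By (ii), the conditional kernel has cost at most $C(W(a)+m+n)^6$.

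Given $n$, the allocation of the events to the edges does not depend on $\xi$. By (iii), the kernel conditioned only on $n$ therefore satisfies (2) with a measure $\mu_n$ of mass at most $C(W(a)+m+n)^6$.

**Step 4: averaging over the number of events.** Let $q_\xi$ be the Poisson$(\kappa\xi\Lambda)$ mass function, and put
$$\bar\mu=\sum_n\Big(\sup_{\xi\in\Xi}q_\xi(n)\Big)\mu_n.$$
The supremum is at most $1$, and it equals $q_{\xi_{\max}}(n)$ when $n\ge\kappa\xi_{\max}\Lambda$. So $\bar\mu$ has mass at most $C(W(a)+m)^7$.

If $b$ is the right end of $J$, then $q_\xi(n)\le e^{\kappa\Lambda|J|}q_b(n)$ for all $\xi\in J$. Jensen's inequality now gives
$$\sum_y\sup_{\xi\in J}k_\xi(y\mid x)\le e^{\kappa\Lambda|J|}\Big(1+\sqrt{\bar\mu(J)}+\bar\mu(J)\Big).$$
Rule (i), with $\nu$ equal to $\bar\mu$ plus $\kappa\Lambda$ times Lebesgue measure, completes the proof. ∎
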